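# Polynomial-Time Signal Recovery in Spiked Mixture Models with Many Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked mixture model (SMM), each observation is one of $K$ unknown signals in $\mathbb R^d$, multiplied by a hidden random factor and buried in Gaussian noise. We show that the signals can be recovered in time polynomial in both $d$ and $K$ at every fixed signal-to-noise ratio (SNR), however low. Neither linear independence nor an initial guess is needed. Our first algorithm finds the signal directions without knowing the law of the scaling factor, which need not have any finite moment. Polynomial recovery turns out to be possible if and only if the tails of that law are at least Gaussian. This separates the SMM from the standard Gaussian mixture model (GMM). Our second algorithm treats Gaussian scaling. If all mixture probabilities are at least $w$, it finds every component to total variation accuracy $\delta$ at a cost of $w^{-O(1/\delta)}$ times a polynomial in $d$ and in the logarithm of the largest SNR. It needs no separation, and no estimator improves the order of this exponent.

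## I. Introduction

Spectral imaging instruments record large numbers of weak, high-dimensional measurements. One sample may contain many distinct signatures, some of them nearly alike, and their intensities vary from pixel to pixel. It is therefore important to know how the effort of recovery grows with the number of signatures when the noise is as strong as the signal, or stronger.

Delacour et al. [1] proposed the spiked mixture model (SMM) for such data and derived an expectation-maximization (EM) algorithm for it. In their experiments, it recovered signals at low signal-to-noise ratio (SNR) that a Gaussian mixture model (GMM) missed. Their guarantee concerns stationary points of the likelihood, and does not say when the signals can be found or at what cost. They also ask about heavy-tailed versions of the model.

General results on mixtures leave these questions open. Spectral methods need linearly independent or generic components [2], [3]. Methods for arbitrary Gaussian mixtures are polynomial only when the number $K$ of components is fixed [4]. For the GMM with covariance $\sigma^2I$ there is a statistical barrier: Regev and Vijayaraghavan [5] showed that means at distance $o(\sigma\sqrt{\ln K})$ cannot be recovered from polynomially many observations. At fixed SNR, every large GMM is in this regime.

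We show that random scaling removes this barrier, and we determine exactly which scaling laws do so. The statistical reason is simple. Telling $K$ signals apart takes moments of order $2j$ with $j\approx\ln K$. Gaussian noise perturbs these moments by about $j^j$, and a Gaussian scaling factor amplifies them by the same amount. Turning this into an algorithm is harder. The moment tensors are too large to store, and strong signals or heavy tails can swamp everything else in them.

The closest earlier work is that of Li and Liu [6] and of Diakonikolas and Kane [7], who compute implicitly with high-order moments. They learn well-separated GMMs, and [7] estimates densities of bounded GMMs and of mixtures of regressions. Further polynomial-time results for these two models appear in [8], [9]. In a regression, the random quantity that multiplies the unknown vector is observed, whereas here it is hidden. Kalavasis et al. [10] avoid separation for certain non-Gaussian location mixtures by Fourier methods.

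We borrow the recursive compression of [6], [7], the reweighting by random linear forms of [11], the use of imaginary noise [12], and Gaussian data splitting [13]. Lemmas A.1, A.2 and B.1 are assembled from such known tools. There are two new steps. The first is a normalization of the observations that is learned together with the compression and handles arbitrary tails. The second turns a Gaussian SMM of arbitrary dynamic range into a bounded system of point masses.

Section II states the recovery guarantees and develops the algorithms. Section III proves the lower bounds, including the comparison with the GMM. Section IV applies the results to heavy-tailed scaling and to unknown noise variance.

## II. Recovery algorithms for the spiked mixture model

We observe independent copies of
$$y=s+\varepsilon,\qquad s=\alpha x_z,\qquad \mathbb P(z=k)=\pi_k,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$
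where $x_1,\dots,x_K\in\mathbb R^d$ are the spikes and $\varepsilon$ is independent of $(\alpha,z)$.

- In the *Gaussian SMM* of [1], $\alpha\sim\mathcal N(0,1)$ is independent of $z$. The spike $x$ gives the component $\mathcal N(0,\Sigma_x)$, with $\Sigma_x=xx^T+\sigma^2I$.
- In the *general SMM*, the law of $\alpha$ given $z=k$ is arbitrary and unknown.

As in [1], the error of a set of estimates is its Hausdorff distance to the set of spikes. We use two underlying distances, both blind to signs. The first, $d_{\sin}(x,x')$, is the sine of the angle between $x$ and $x'$. The second is
$$d_{\rm cov}(x,x')=\min\{t\ge0:\ e^{-t}\Sigma_x\preceq\Sigma_{x'}\preceq e^t\Sigma_x\}.$$
By [14], the total variation (TV) distance between two centered Gaussians is within absolute constant factors of $\min\{1,(\sum\lambda_i^2)^{1/2}\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_x^{-1}\Sigma_{x'}-I$. Here at most two are nonzero, so $\min\{1,d_{\rm cov}\}$ is equivalent to the TV distance between components.

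The *cost* of an algorithm counts observations and real arithmetic operations. Gaussian sampling and eigendecomposition are polynomial-time primitives. The letters $C,c$ denote positive absolute constants, $C_\delta$ depends only on $\delta$, and "poly" has an absolute exponent. Throughout,
$$0<w\le\tfrac12,\qquad L=\ln(1/w).$$
The algorithms know $\sigma$ and the bounds in each statement. They need only an upper bound on $K$, for which $\lfloor1/w\rfloor$ serves. All three theorems hold with probability at least $0.9$.

**Theorem II.1 (unknown scaling).** *Let $0<\delta\le1/10$ and $0<\tau\le1$. Suppose that a general SMM satisfies*
$$\mathbb P\big(z=k,\ \|s\|\ge\tau\sigma\sqrt L\big)\ge w\qquad\text{for all }k.\tag{2}$$
*At cost $d^Cw^{-C_\delta/\tau^2}$, one can compute at most $K$ vectors with $d_{\sin}$-error at most $\delta$. If $d_{\sin}(x_k,x_l)\ge4\delta$ for all $k\ne l$, the error can also be made at most $w$.*

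**Theorem II.2 (Gaussian scaling).** *Let $0<\delta\le1/2$. Suppose that a Gaussian SMM has $\pi_k\ge w$ and $\|x_k\|\le R$ for all $k$. At cost*
$$\big(d\ln(2+R/\sigma)\big)^C\,w^{-C/\delta},$$
*one can compute at most $K$ vectors with $d_{\rm cov}$-error at most $\delta$.*

**Theorem II.3 (all parameters).** *Suppose in addition that $d_{\rm cov}(x_k,x_l)\ge\Delta$ for $k\ne l$, where $0<\Delta\le1$. At cost*
$$\big(d\,\delta^{-1}\ln(2+R/\sigma)\big)^C\,(w\Delta)^{-C/\Delta},$$
*one can find $K$ and estimates with $d_{\rm cov}(\hat x_k,x_k)+|\hat\pi_k-\pi_k|\le\delta$ for all $k$, up to relabeling.*

The last two theorems allow collinear spikes, and spikes far below the noise level next to spikes far above it.

In the derivation, every estimate uses fresh observations and is a median of means. Repetition makes all failure probabilities negligible at a logarithmic cost, and we do not track them. We scale so that $\sigma=1$.

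*a) Removing the noise from polynomials.* Write a polynomial as $f(p)=\sum_j\langle F_j,p^{\otimes j}\rangle$ with symmetric $F_j$, and put $\|f\|=\sum_j\|F_j\|_F$. Symmetrization contracts the Frobenius norm, so $\|fg\|\le\|f\|\|g\|$. The norm does not increase under the substitution $p=ss^T$, or under $p\mapsto Bp+q$ with $\|B\|_{\rm op}+\|q\|\le1$. Polynomials are stored as arithmetic circuits. Their homogeneous parts, called *forms*, are obtained by interpolation.

With independent standard Gaussian vectors $g_1,g_2,g_3$, set
$$\xi'=y+g_1+i\sqrt2\,g_2,\qquad \xi''=y-g_1+i\sqrt2\,g_3 .$$
Given $s$, these are independent. Each equals $s+\zeta$, where $\zeta$ has independent circular Gaussian entries of variance $4$. For a form $f$ of degree $j$ and for either copy $\xi$,
$$\mathbb E[f(\xi)\mid s]=f(s),\qquad \mathbb E[|f(\xi)|^2\mid s]\le\|f\|^2(\|s\|^2+4j)^j.\tag{3}$$
Indeed, terms of different degree in $\zeta$ are orthogonal, and $\mathbb E|\langle F,\zeta^{\otimes l}\rangle|^2=4^l\,l!\,\|F\|_F^2$ for symmetric $F$. The second moment is thus at most $\|f\|^2\sum_l\binom jl^2l!\,4^l\|s\|^{2(j-l)}$, and $\binom jl l!\le j^l$.

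We call a positive measure $\mu$ on $\mathbb R^D$ of mass at most one *$(n,A)$-accessible* if two conditions hold:

- $\int\|p\|^jd\mu\le A$ for all $j\le n$;
- for every $f$ of degree at most $n$ and every $\eta\in(0,1)$, we can estimate $\int f\,d\mu$ within $\eta\|f\|$ at a cost polynomial in $A,D,n,1/\eta$ and the circuit size.

*b) Compressing tensor powers.* The polynomial $\|p\|^{2j}$ has a norm that grows like $D^{j/2}$, so (3) is of no direct use for it. Following [6], [7], we replace it by $\|\phi_j(p)\|^2$, where
$$\phi_0=1,\qquad\phi_1(p)=p,\qquad\phi_j(p)=U_j\big(\phi_{j-1}(p)\otimes p\big)\quad(j\ge2),$$
and $U_j$ has at most $K$ orthonormal rows. Then $\phi_j(p)=\Phi_jp^{\otimes j}$ for a matrix $\Phi_j$ with orthonormal rows. Each coordinate of $\phi_j$ is a form of norm at most one with a small circuit. The loss in step $j$ is
$$e_j(p)=\|p\|^2\|\phi_{j-1}(p)\|^2-\|\phi_j(p)\|^2\in[0,\|p\|^{2j}].$$

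Let $\mu$ be supported on $K$ lines through the origin, and let $\psi=\phi_{j-1}(p)\otimes p$. The matrix $M=\int\psi\psi^Td\mu$ has rank at most $K$. Its entries are integrals of forms of degree $2j$ and norm at most one. Estimate $M$ within $\eta/(2K)$ in operator norm, and take the leading $K$ eigenvectors of the estimate as the rows of $U_j$. Then
$$\int e_j\,d\mu=\operatorname{tr}M-\operatorname{tr}(U_jMU_j^T)\le\eta.\tag{4}$$
Appendix A uses (4) to find the lines that carry an accessible measure in the unit ball (Lemma A.2).

We also use *pruning*. Suppose that every element of a list is within $t$ of one of $K$ targets. A maximal sublist with pairwise distances above $2t$ then has at most $K$ elements and covers the list within $2t$.

*c) Normalizing the observations (proof of Theorem II.1).* The signal may have no moments, and $\|y\|$ is dominated by noise. We therefore let $\phi_j$ measure the size of the signal, and use that measurement to learn $\phi_{j+1}$. Put
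$$n=\lceil C'_\delta L/\tau^2+C'\ln d\rceil,\qquad J=\lceil\ln4K\rceil\le5L,$$
with $C'_\delta$ and $C'$ large. Define
$$G_j=\|\phi_j(\xi')\|^{1/j},\qquad p=\frac{s}{4\max\{G_j,\sqrt n\}},$$
and let $\mu_j$ be the law of $p$. It is supported on the lines spanned by $u_k=x_k/\|x_k\|$.

We construct $\phi_1,\dots,\phi_J$ so that
$$1-\|\phi_j(u_k)\|^2\le(j/n)\,400^{-n}\qquad\text{for all }k.\tag{5}$$
This is trivial for $j=1$. Let $H_1=d$ and $H_j=K$ for $j\ge2$. By Lemma A.3, (5) implies
$$\mathbb P\big(G_j^2>(4H_j)^{1/j}(\|s\|^2+4n)\mid s\big)\le\tfrac14,\tag{6}$$
$$\mathbb P\big(G_j<\|s\|/4\mid s\big)\le2e^{-\|s\|^2/16}\qquad\text{if }\|s\|^2\ge n.\tag{7}$$

Let $f$ be a form of degree $l\le2n$ and norm at most one. By (3), the statistic $f(\xi'')/(4\max\{G_j,\sqrt n\})^l$ is unbiased for $\int f\,d\mu_j$. Its second moment is at most
$$\mathbb E\Big(\frac{\|s\|^2+4l}{16\max\{G_j^2,n\}}\Big)^l\le9^{2n}+2\sup_{t\ge1}t^{2n}e^{-nt/16}\le C^n.\tag{8}$$
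Here the ratio is at most $9$ unless $\|s\|^2\ge n$ and the event in (7) occurs, and then it is at most $\|s\|^2/n$. The bound holds for every law of $\alpha$.

By (2) and (6), each line carries $\mu_j$-mass at least $3w/4$ on the set
$$\|p\|^2\ge\frac{\tau^2L}{80\,n\,(4H_j)^{1/j}}.\tag{9}$$
We have $(n/L)^L\le e^n$ and $\tau^{-2L}\le e^n$. Hence, for $j<J$, the integral of $\|p\|^{2j+2}$ over each line is at least $C^{-n}$. Apply (4) to $\mu_j$ with $\eta=C^{-n}400^{-n}/n$. Since $e_{j+1}$ is homogeneous of degree $2j+2$, we get $e_{j+1}(u_k)\le400^{-n}/n$ for every $k$. This proves (5) for $j+1$ at cost $e^{O(n)}$. Every step uses the same accuracy, so the costs do not compound.

Now take $j=J$. By (7), $\mathbb P(\|p\|>1)\le2e^{-n}$. Let $\mu$ be $\mu_J$ conditioned on $\|p\|\le1$. By (9), each line has $\mu$-mass at least $w/2$ on $\|p\|\ge r:=\tau\sqrt{L/n}/15$. Lemma A.2 with $\theta=\delta/3$ requires a degree
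$$n_1\le C_\delta\sqrt{nL}/\tau\le n .$$
The conditioning involves only $(s,\xi')$, so (3) still holds for $\xi''$. The left side of (8) is then at most $2^l$ for $l\le n$. Conditioned observations therefore make $\mu$ $(n_1,2^{n_1})$-accessible.

Lemma A.2 uses at most $(2^{n_1}Kd)^C$ observations, which is below $e^n/1000$ if $C'_\delta$ and $C'$ are large. With probability at least $0.99$, all of them have $\|p\|\le1$, so the actual observations can serve as conditioned ones. Pruning the output gives error at most $\delta$. The last assertion of Lemma A.2 gives the separated case. The total cost is $e^{O(n)}=d^Cw^{-C_\delta/\tau^2}$. ∎

*d) From Gaussian scaling to point masses.* Theorem II.2 asks for more than directions. Lengths must be found too, and a strong spike must be located to an angle of order $\delta/\|x_k\|$. We achieve this by a change of coordinates around a rough guess $a$. Let $\beta=1/64$ and $P=\Sigma_a^{-1/2}$. For $v=Px$, define
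$$p(x)=\frac{\beta vv^T}{1+\beta\|v\|^2},\qquad\lambda(x)=(1+\beta\|v\|^2)^{-1/2},\qquad\mu_a=\sum_k\pi_k\lambda(x_k)\,\delta_{p(x_k)}.$$
However large the spikes are, $\mu_a$ lies in the Frobenius unit ball of $\mathbb R^{d\times d}$.

For a standard Gaussian $g$, the vector $Py+(I-P^2)^{1/2}g$ follows a Gaussian SMM with unit noise and signal $s=\alpha Px_z$. We have
$$\mathbb E\big[\alpha^{2j}e^{-t\alpha^2/2}\big]=(2j-1)!!\,(1+t)^{-j-1/2}.$$
Hence every form $f$ of degree $j$ satisfies
$$\int f\,d\mu_a=\mathbb E\Big[\frac{f(\beta ss^T)}{(2j-1)!!}\,e^{-\beta\|s\|^2/2}\Big].\tag{10}$$

Suppose that we hold a list of at most $K$ vectors that covers all spikes within $d_{\rm cov}$-distance $1$. Lemma B.2 uses it to evaluate (10), and shows that $\mu_a$ is $(n,2^nK)$-accessible for every $n$. Lemma B.3 gives an absolute constant $C_0\ge1$ with
$$\|p(x)-p(x')\|+|\lambda(x)-\lambda(x')|\le C_0\,d_{\rm cov}(x,x'),\tag{11}$$
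$$\lambda(x)\ge\tfrac12,\qquad\min\{1,d_{\rm cov}(x,x')\}\le C_0\|p(x)-p(x')\|\qquad\text{if }d_{\rm cov}(x,a)\le2.\tag{12}$$

To *round* a matrix $q$, take the nearest positive semidefinite matrix of rank at most one. If its norm is below one, it equals $p(\hat x)$ for a vector $\hat x$ that is unique up to sign. Otherwise discard it. For every $x$, we have $\|p(\hat x)-p(x)\|\le2\|q-p(x)\|$.

*e) Lowering the noise (proof of Theorem II.2).* Start from a list as above. For each $a$ in it, apply Lemma B.1 to $\mu_a$ with weight threshold $w/2$ and accuracy $\delta/(8C_0)$. Round the outputs, and keep those with $d_{\rm cov}(\hat x,a)\le2$.

By (12), every vector kept is within $\delta/4$ of a spike. Conversely, a spike within distance $1$ of $a$ has $\mu_a$-weight at least $w/2$. It therefore produces a vector within $\delta/4$ of itself, and that vector is kept. After pruning, we have at most $K$ vectors with error at most $\delta$. The cost is $d^Cw^{-C/\delta}$.

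It remains to supply the rough list. By adding noise, we can simulate any variance $2^i\sigma^2$. If $2^i\sigma^2\ge R^2$, the list $\{0\}$ covers the spikes within $\ln2$. Halving the variance at most doubles $d_{\rm cov}$, because distance $t$ at variance $\sigma^2$ gives
$$x'x'^T-xx^T\preceq(e^t-1)(xx^T+\sigma^2I)\preceq(e^{2t}-1)(xx^T+\tfrac12\sigma^2I),$$
and likewise with $x$ and $x'$ exchanged. Since $2\delta\le1$, the output at one level is a valid input at the next. ∎

Algorithm 1 collects these steps. The final refinement for Theorem II.3 is in Appendix B.

> **Algorithm 1: Recovery of a Gaussian SMM**
>
> Initialize $\mathcal X=\{0\}$. Choose the least $i_0\ge0$ with $2^{i_0}\sigma^2\ge R^2$.
>
> For $i=i_0,\dots,0$:
> 1. Add noise to reach variance $2^i\sigma^2$.
> 2. For each $a\in\mathcal X$, locate the atoms of $\mu_a$ (Lemmas B.1 and B.2).
> 3. Round them, and keep the results within distance $2$ of $a$.
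> 4. Replace $\mathcal X$ by the pruned union of these results.

## III. Comparison with standard GMM

The choice $\alpha\equiv1$ turns (1) into the standard GMM with means $x_k$. We now show that this model, and every model with lighter than Gaussian scaling, is strictly harder than the SMM. The bounds apply to all estimators that succeed with probability $0.9$, regardless of running time.

Consider two distributions of the spike on the ball of radius $R$. Suppose that their moment tensors of each order $j\le2m$ differ by at most $\zeta R^j$ in Frobenius norm, and that $\alpha$ is independent of the spike. By Lemma C.1, the two laws of $y$ satisfy
$$\mathrm{TV}\le e^{m/2}\Big(\zeta+\mathbb E\min\Big\{1,\frac{|\alpha|R}{\sigma\sqrt m}\Big\}^{2m}\Big).\tag{13}$$
If no output is accurate for both models, at least $0.8/\mathrm{TV}$ observations are needed.

### A. The scaling law

**Theorem III.1.** *Fix $R,\sigma>0$, and let $\alpha$ be independent of $z$ with*
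$$\limsup_{t\to\infty}t^{-2}\ln\frac1{\mathbb P(|\alpha|\ge t)}=\infty .$$
*Consider equally weighted spikes with norms in $[R/\sqrt2,R]$ and pairwise $d_{\sin}$ at least $1/40$. Along a sequence $K\to\infty$ with $d=O(\ln K)$, reaching $d_{\sin}$-error $1/100$ takes a number of observations that exceeds every fixed power of $K$. This holds even if the law of $\alpha$ is known.*

*Proof.* Choose $t_i\ge1$ and $A_i\to\infty$ with $\mathbb P(|\alpha|\ge t_i)\le e^{-A_i^2t_i^2}$. Put $m=\lceil A_it_i^2\rceil$. Apply Lemma C.3 with $\gamma=1/20$ and $K=20^{5m}/2$, so that $n=5m$. Map each point $t$ to the spike $R(1,t)/\sqrt2$. Distinct spikes have $d_{\sin}\ge\gamma/2$, so no output is accurate for both sets. By (13),
$$\mathrm{TV}\le e^{m/2}\Big((5m+1)^me^{-2^{5m}}+e^{-A_i(m-1)}+\big(R^2/(\sigma^2A_i)\big)^m\Big).$$
This decays faster than any exponential in $m$, while $\ln K=O(m)$. ∎

### B. Accuracy, signal strength and separation

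**Theorem III.2.** *Let $\delta,\tau,\Delta$ be below a small absolute constant.*

1. *The task of Theorem II.2 requires $c\,w^{-c/\delta}$ observations when $w\le\delta^5$, already for $d=2$ and $R=\sigma/2$.*
2. *The task of Theorem II.1 with accuracy $1/10$ requires $c\,w^{-c/\tau^2}$ observations when $w\le\tau^{10}$, already for $d=2$.*
3. *The task of Theorem II.3 with accuracy $\Delta$ and equal weights requires $K^{c/(\Delta\ln(1/\Delta))}$ observations for all $K\ge K_0(\Delta)$, with $d=O(\ln K)$ and $R=\sigma/2$.*

*Proof.* For parts 1 and 3, use the spikes $x(t)=\sigma(1,t)/4$ with $\|t\|\le1$. Comparing off-diagonal blocks gives $e^{d_{\rm cov}}-1\ge\|t-t'\|/20$, so $d_{\rm cov}\ge\|t-t'\|/25$. Since $(2m-1)!!\le m^m$, (13) gives $\mathrm{TV}\le e^{m/2}\zeta+2^{-m}$. Part 1 follows from Lemma C.2 with $\gamma=60\delta$ and $\zeta=0$. Part 3 follows from Lemma C.3 with $\gamma=60\Delta$, where $\zeta\le(n+1)^me^{-2^n}\le4^{-m}$ for large $K$.

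For part 2, take $\alpha\equiv1$ and apply Lemma C.2 with $\gamma=48\tau^2$. Use the spikes $\tau\sigma\sqrt L\,(1,t/\gamma)$, which satisfy (2). The spike for $t=0$ is at least $45^\circ$ from every line of the second model. As $m\ge L/(6\gamma)$, we have $R^2/(\sigma^2m)\le12\tau^2/\gamma=1/4$. Thus $\mathrm{TV}\le2^{-m}$. ∎

The exponents $1/\delta$ and $1/\tau^2$ are therefore of optimal order, for time as well as for observations. The exponent $1/\Delta$ is optimal up to a logarithm.

### C. The rank of the components

The rank-one constraint of the SMM is also essential. Theorem II.2 has no analogue for rank two.

**Proposition III.3.** *For every $K\ge2$, there are two equally weighted mixtures of $K$ Gaussians on $\mathbb R^2$, with components $\mathcal N(0,\sigma^2I+Q_k)$ and $\mathcal N(0,\sigma^2I+Q'_k)$, such that $Q_k,Q_k'\succeq0$, $\|Q_k-Q'_l\|_{\rm op}\ge\sigma^2/24$ for all $k,l$, and $\mathrm{TV}\le2^{1-K}$.*

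*Proof.* With $\theta_k=2\pi k/K$ and $a=\sigma^2/24$, let
$$Q_k=a\begin{pmatrix}2+\cos\theta_k&\sin\theta_k\\ \sin\theta_k&2-\cos\theta_k\end{pmatrix},\qquad Q'_k=a(2+\cos\theta_k)I.$$
The eigenvalues of $Q_k$ are $a$ and $3a$, which gives the separation. For the unit vector $u$ at angle $\varphi$, we have $u^TQ_ku=a(2+\cos(\theta_k-2\varphi))$. The averages of $(u^TQ_ku)^j$ and $(u^TQ_k'u)^j$ thus agree for $j<K$. Hence the two signals have equal moments up to order $2K-1$.

Write the signal $Q^{1/2}g$ as $\alpha x$ with $\alpha=\|g\|$. Then $\alpha$ is independent of $x$, $\|x\|^2\le3a$, and $\mathbb E\alpha^{2m}\le(2m)^m$. Apply (13) with $m=K-1$. ∎

## IV. Applications

### A. Heavy-tailed and positive intensities

Let $\alpha$ be independent of $z$, and suppose that for some $B\ge1$,
$$\mathbb P(|\alpha|\ge t)\ge e^{-B(1+t^2)}\qquad\text{for all }t\ge0.\tag{14}$$
This covers the Student and generalized hyperbolic scalings suggested in [1]. It also covers gamma, Rayleigh and log-normal laws, which suit non-negative intensities.

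Suppose that $\pi_k\ge w_0$ and $\|x_k\|\ge\tau_0\sigma$, with $\tau_0\le1$. Taking $t=\sqrt{L/(2B)}$ shows that (2) holds with $\tau=\tau_0/\sqrt{2B}$ for every $w\le e^{-2B}w_0^2$. Moreover, (14) fails for every $B$ exactly when the hypothesis of Theorem III.1 holds. Theorems II.1 and III.1 thus give a dichotomy.

**Corollary IV.1.** *Fix a scaling law, a positive lower bound on $\|x_k\|/\sigma$, and a separation $d_{\sin}\ge\Delta$ with $0<\Delta\le1/40$. If (14) holds for some $B$, the directions can be recovered to error $\eta$ at a cost polynomial in $d$, $1/w_0$ and $1/\eta$. The degree depends only on $B$ and the two fixed bounds. If (14) holds for no $B$, polynomially many observations do not suffice.*

### B. Unknown noise variance

Theorems II.2 and II.3 remain true for unknown $\sigma$ whenever the spikes do not span $\mathbb R^d$. This includes the case $d\ge K+1$ of the convergence analysis in [1].

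To see this, note that $\mathbb E\langle y,u\rangle^4\le3w^{-1}(\mathbb E\langle y,u\rangle^2)^2$ for every $u$. By Chebyshev's inequality in whitened coordinates, $\mathrm{poly}(d,1/w,1/\eta)$ observations give the covariance within a factor $1\pm\eta$. The smallest eigenvalue of the estimate is then $\hat\sigma^2=(1\pm\eta)\sigma^2$. Replacing $\sigma$ by $\hat\sigma$ changes the law of $N$ fresh observations by $O(\eta\sqrt{dN})$ in TV. Taking $\eta=c/\sqrt{dN}$ raises the cost only to a constant power.

## V. Conclusion

Random scaling makes many weak signals recoverable in polynomial time, provided that its tails are at least Gaussian. For the model of [1], the cost of finding all components to accuracy $\delta$ is $w^{-\Theta(1/\delta)}$, up to polynomial factors in the dimension and in the logarithm of the largest SNR.

Our constants are large and have not been optimized, and the results make no claim about the EM iteration itself. Heavy-tailed noise and the logarithmic gap in the separation exponent remain open.

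## Appendix A: Proofs for unknown scaling

**Lemma A.1.** *Let $\mu$ be $(8n,A)$-accessible and supported on $K$ lines through the origin of $\mathbb R^D$. At cost $\mathrm{poly}(A,K,D,n,1/\eta)$, one can compute $\phi_1,\dots,\phi_n$ with*
$$\int\big(\|p\|^{2i}-\|\phi_i(p)\|^2\big)\|p\|^l\,d\mu\le\eta\qquad(i\le n,\ l\le2n).$$
*Consequently, $\int\|p\|^{2i}f\,d\mu$ can be estimated within $2\eta\|f\|$ at polynomial cost whenever $i\le n$ and $\deg f\le2n$.*

*Proof.* Use (4) to make $\int e_j\,d\mu\le\eta^2/(n^2A)$ for all $j$. Telescoping gives
$$\|p\|^{2i}-\|\phi_i\|^2=\sum_{j\le i}\|p\|^{2(i-j)}e_j .$$
By Cauchy–Schwarz and $e_j\le\|p\|^{2j}$,
$$\int\|p\|^{2(i-j)+l}e_j\,d\mu\le\Big(\int e_j\,d\mu\Big)^{1/2}\Big(\int\|p\|^{4i-2j+2l}d\mu\Big)^{1/2}\le\frac\eta n .$$
For the last claim, estimate $\int\|\phi_i\|^2f\,d\mu$ instead. This integrand has degree at most $4n$ and norm at most $(K+D)\|f\|$. ∎

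**Lemma A.2.** *Let $\theta\le1/10$ and $r\le1/2$. There is an $n\le C_\theta L/r$ with the following property. Let $\mu$ be $(n,A)$-accessible and supported in the unit ball, on $K$ lines through the origin. Call a line heavy if it has mass at least $w$ on $\|p\|\ge r$. At cost $\mathrm{poly}(A,2^n,K,D)$, one can list unit vectors such that, in $d_{\sin}$:*

- *each listed vector is within $\theta$ of one of the lines;*
- *each heavy line is within $\theta$ of a listed vector.*

*If distinct lines are at least $4\theta$ apart, a vector within $\theta$ of a heavy line can be improved to within $w$.*

*Proof.* Let $\kappa=\theta^2/100$, and put
$$m=\Big\lceil\frac1\kappa\ln\frac{20}{\kappa w}\Big\rceil,\qquad m_0=\Big\lceil\frac{\ln(2/\kappa)}{2r}\Big\rceil,\qquad n=8m_0(m+1).$$
With $T_j$ the Chebyshev polynomials, define the polynomial $b$ by
$$1-t\,b(t)=T_{m_0}\Big(\frac{1+r^2-2t}{1-r^2}\Big)\Big/\,T_{m_0}\Big(\frac{1+r^2}{1-r^2}\Big).$$
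The denominator is at least $\frac12e^{2rm_0}\ge1/\kappa$. Hence $0\le tb(t)\le1+\kappa$ on $[0,1]$, and $tb(t)\ge1-\kappa$ on $[r^2,1]$. The absolute values of the coefficients of $b$ sum to at most $C^{m_0}$.

Let the unit vectors $u_l$ span the distinct lines. Let $a_l$ be the integral of $(\|p\|^2b(\|p\|^2))^{m+1}$ over line $l$. Then $\sum_la_l\le(1+\kappa)^{m+1}$, and $a_k\ge w(1-\kappa)^{m+1}$ for heavy $k$. For every form $f$ of degree $2m+2$,
$$\sum_la_lf(u_l)=\int f(p)\,b(\|p\|^2)^{m+1}d\mu,\tag{15}$$
and Lemma A.1 estimates the right side.

*One trial.* Draw standard Gaussian vectors $g_1,\dots,g_m$. Compute $h=\Phi_m(g_1\otimes\cdots\otimes g_m)$ by the recursion that defines $\phi_m$. Discard the trial if $\|h\|^2>10\cdot13^m(K+D)$. Put
$$X_l=\langle h,\phi_m(u_l)\rangle,\qquad Y_l=\prod_j\langle g_j,u_l\rangle,\qquad S=\sum_la_lX_l^2\,u_lu_l^T .$$
Use (15) to obtain $\hat S$ within $\kappa w/(4D)$ of $S$ in operator norm. List the leading eigenvector $v$ of $\hat S$ if
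$$\operatorname{tr}\hat S\ge w/3\qquad\text{and}\qquad\lambda_{\max}(\hat S)\ge(1-20\kappa)\operatorname{tr}\hat S .$$

*Listed vectors are accurate.* The test implies $\operatorname{tr}S\ge w/4$ and
$$\sum_la_lX_l^2\,d_{\sin}(v,u_l)^2=\operatorname{tr}S-v^TSv\le25\kappa\operatorname{tr}S.\tag{16}$$
So some line is within $5\sqrt\kappa$ of $v$.

*Heavy lines are found.* Fix a heavy $k$. Condition on the event $E$ that $\langle g_j,u_k\rangle\ge\sqrt2$ for all $j$, which has probability at least $13^{-m}$. Integrating over the components of the $g_j$ orthogonal to $u_k$ gives
$$\mathbb E[Y_l^2/Y_k^2\mid E]\le\big(1-\tfrac12d_{\sin}(u_k,u_l)^2\big)^m .$$
Call $l$ far if $d_{\sin}(u_k,u_l)^2>8\kappa$. The conditional mean of $\sum_{\rm far}a_lY_l^2/(a_kY_k^2)$ is at most $2e^{-\kappa m}/w\le\kappa/10$. Also, $a_kY_k^2\ge w$ on $E$.

The tensor $g_1\otimes\cdots\otimes g_m$ has identity covariance. Thus $\mathbb E\|h\|^2\le K+D$, and
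$$\mathbb E\sum_la_l(X_l-Y_l)^2=\sum_la_l\big(1-\|\phi_m(u_l)\|^2\big).$$
By (15) and Lemma A.1, this can be made at most $13^{-m}\kappa w/10$ within the stated cost. By Markov's inequality, with conditional probability at least $0.7$, the trial is not discarded and
$$\sum_{\rm far}a_lY_l^2\le\kappa a_kY_k^2,\qquad\sum_la_l(X_l-Y_l)^2\le\kappa w .$$
In that case $\sum_{\rm far}a_lX_l^2\le4\kappa a_kY_k^2$ and $\operatorname{tr}S\ge a_kY_k^2/2\ge w/2$. Therefore
$$\sum_la_lX_l^2\,d_{\sin}(u_k,u_l)^2\le16\kappa\operatorname{tr}S,$$
and the test is passed. Together with (16), the triangle inequality in weighted $\ell^2$ gives $d_{\sin}(v,u_k)\le9\sqrt\kappa<\theta$. A number of trials equal to $13^m$ times a logarithmic factor finds every heavy line.

*Separated lines.* Given $v$ within $\theta$ of a heavy line $k$, use (15) to estimate $\sum_la_l\langle v,u_l\rangle^{2m}u_lu_l^T$. The $k$-th coefficient is at least $wC^{-m}$. All other lines are at least $3\theta$ from $v$, so their coefficients sum to at most $2e^{-7\theta^2m}/w\le w/10$ times the $k$-th. The leading eigenvector of an estimate with error $w^2C^{-m}/10$ is then within $w$ of $u_k$. ∎

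**Lemma A.3.** *Condition (5) implies (6) and (7).*

*Proof.* By (3), $\mathbb E[G_j^{2j}\mid s]\le H_j(\|s\|^2+4j)^j$. Markov's inequality gives (6).

For (7), write $s=\|s\|u$ with $u=\pm u_k$. Let $f(p)=\langle(I-\Phi_j^T\Phi_j)u^{\otimes j},p^{\otimes j}\rangle$. By (5), $\|f\|^2\le400^{-j}$. Pairing $\phi_j(\xi')$ with $\phi_j(u)$ gives
$$G_j^j\ge|\langle u,\xi'\rangle|^j-|f(\xi')| .$$
The real part of $\langle u,\xi'\rangle$ is $\mathcal N(\|s\|,2)$. It falls below $\|s\|/2$ with probability at most $e^{-\|s\|^2/16}$.

Let $q=\lceil\|s\|^2/j\rceil$, so that $\|s\|^2\le jq\le2\|s\|^2$. Applying (3) to $f^q$ yields
$$\mathbb P\big(|f(\xi')|>(\|s\|/4)^j\mid s\big)\le\Big(\frac{16\cdot9}{400}\Big)^{jq}\le e^{-\|s\|^2}.$$
Outside these two events, $G_j^j\ge(\|s\|/2)^j-(\|s\|/4)^j\ge(\|s\|/4)^j$. ∎

## Appendix B: Proofs for Gaussian scaling

**Lemma B.1.** *Let $\mu$ consist of at most $K$ atoms in the unit ball of $\mathbb R^D$, and be $(n,A)$-accessible with $n=\lceil CL/\delta\rceil$. At cost $\mathrm{poly}(A,2^n,K,D)$, one can find at most $K$ points, each within $\delta$ of an atom, that cover all atoms of weight at least $w$ within $\delta$.*

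*Proof.* Suppose that at most $K$ points of the unit ball cover the heavy atoms within $r$. Initially $r=1$ and the list is $\{0\}$. For each listed $q$, push $\mu$ forward by $p\mapsto(r,p-q)/3$. The image is accessible and lies in the unit ball, at distance at least $r/3$ from the origin.

Apply Lemma A.2 with $\theta=1/40$. For every returned $v=(v_0,v')$ with $|v_0|\ge1/2$, output $q+rv'/v_0$. If the unit vector $u=(u_0,u')$ is within $\theta$ of $v$, then $|u_0|\ge0.45$ and
$$\Big\|\frac{v'}{v_0}-\frac{u'}{u_0}\Big\|\le\frac{\theta}{|u_0v_0|}\le\frac18 .$$
So each output is within $r/8$ of an atom. A heavy atom within $r$ of $q$ has $|u_0|\ge1/\sqrt2$, and therefore produces such an output.

Project the outputs onto the unit ball and prune. The new list covers the heavy atoms within $3r/8\le r/2$. Halve $r$ and repeat, ending with the first round in which $r\le\delta$. ∎

**Lemma B.2.** *Given at most $K$ vectors that cover the spikes within $d_{\rm cov}$-distance $1$, the measure $\mu_a$ is $(n,2^nK)$-accessible for every $n$.*

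*Proof.* It suffices to estimate (10) within $\eta$ for a form $f$ of degree $j\le n$ and norm one. We work with the transformed observations, whose spikes are $v_k=Px_k$. Put
$$F(s)=\frac{f(\beta ss^T)}{(2j-1)!!},\qquad m=\lceil C(n+\ln(2K/\eta))\rceil,$$
so that $|F(s)|\le(\beta\|s\|^2)^j/j!$. Let $\mathcal U$ consist of the unit vectors $Pa'/\|Pa'\|$, for nonzero $a'$ in the list. Let $\chi$ be the indicator that $|\operatorname{Re}\langle u,\xi'\rangle|\le\sqrt m$ for all $u\in\mathcal U$. Define $\nu(\cdot)=\mathbb P(s\in\cdot,\ \chi=1)$.

*Discarding changes little.* If $\|s\|\le\sqrt m/2$, then $\mathbb P(\chi=0\mid s)\le2Ke^{-m/16}$. Also, $|F|e^{-\beta\|s\|^2/2}\le4^ne^{-\beta\|s\|^2/4}$. Replacing the law of $s$ by $\nu$ thus changes (10) by at most
$$4^n\big(2Ke^{-m/16}+e^{-\beta m/16}\big)\le\eta/3 .$$

*What remains has light tails.* Let $a'$ be a listed vector within distance $1$ of $x_k$, and put $v'=Pa'$. Since $I+v_kv_k^T=P\Sigma_{x_k}P+(I-P^2)$, we have $I+v_kv_k^T\preceq e(I+v'v'^T)$. The component of $v_k$ orthogonal to $v'$ therefore has squared norm at most $e-1<2$. So either $\|v_k\|\le2$, or $\langle v_k,u\rangle^2\ge\|v_k\|^2/2$ for some $u\in\mathcal U$.

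In both cases, $\chi=1$ implies $\|s\|\le2\sqrt m+2|Z|$ for a standard normal $Z$. In the first case $Z=\alpha$. In the second, $Z$ is the normalized noise in $\operatorname{Re}\langle u,\xi'\rangle$. Hence
$$\int e^{\|s\|^2/32}d\nu\le\sqrt2\,e^{m/4}.\tag{17}$$

*The exponential can be expanded.* The first $m$ Taylor terms of $e^{-t}$ have error at most $t^m/m!\le2^{-m}e^{2t}$. Take $t=\beta\|s\|^2/2$, and use $|F|\le e^{\beta\|s\|^2}$ and (17). The total error is at most $\sqrt2\,2^{-m}e^{m/4}\le\eta/3$. It remains to estimate
$$\sum_{i<m}\frac{(-\beta/2)^i}{i!}\int\|s\|^{2i}F(s)\,d\nu .$$

By (17), $\int(\|s\|^2/m)^ld\nu\le C^m$ for $l\le8m$. The indicator $\chi$ depends only on $\xi'$. By (3), the statistics $\chi\,g(\xi''/\sqrt m)$, for polynomials $g$, therefore make the image of $\nu$ under $s\mapsto s/\sqrt m$ $(8m,C^m)$-accessible. This image lies on $K$ lines. After rescaling, the coefficients in the sum are at most $m^{i+j}/(i!\,j!)\le e^{2m}$. Lemma A.1 estimates the sum within $\eta/3$ at cost $\mathrm{poly}(2^m,d)=\mathrm{poly}(2^nK/\eta,d)$, times a polynomial in the circuit size. ∎

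**Lemma B.3.** *Inequalities (11) and (12) hold.*

*Proof.* Let $B_x=I+\beta vv^T=\beta P\Sigma_xP+(I-\beta P^2)$. If $t=d_{\rm cov}(x,x')$, then $e^{-t}B_x\preceq B_{x'}\preceq e^tB_x$. Now $p(x)=I-B_x^{-1}$ and $\lambda(x)=\|B_x\|_{\rm op}^{-1/2}$. Both change by at most $e^t-1$, the first in operator norm. Since $p(x)-p(x')$ has rank at most two, (11) follows for $t\le1$. For $t>1$ it follows from boundedness.

If $d_{\rm cov}(x,a)\le2$, then $\|v\|^2\le e^2$. This gives $\lambda(x)\ge1/2$ and $\|p(x)\|\le1/8$. The inverse map $\beta vv^T=p/(1-\|p\|)$ is Lipschitz on $\|p\|\le1/2$. If $t=\|p(x)-p(x')\|\le1/4$, it follows that
$$\pm(\Sigma_{x'}-\Sigma_x)\preceq Ct\,\Sigma_a\preceq Ce^2t\,\Sigma_x .$$
This proves (12) when $t$ is below an absolute constant. Otherwise (12) holds for large $C_0$. ∎

**Proof of Theorem II.3.** Put $r=\Delta/(4C_0)$ and $\delta_0=r/C_0$. Run Algorithm 1 with accuracy $\delta_0$. By separation, it returns exactly $K$ vectors $a_k$, with $d_{\rm cov}(a_k,x_k)\le\delta_0$.

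Fix $k$, and use the maps $p,\lambda$ for $a=a_k$. Let $t(x)=\|p(x)-p(a_k)\|^2/4\in[0,1]$. By (11), $t(x_k)\le r^2/4$. By (12), $t(x)\ge r^2$ whenever $x$ is within $\delta_0$ of another spike. With $m=\lceil Cr^{-1}\ln(1/(wr))\rceil$, define
$$\omega(x)=T_m\Big(\frac{1+r^2-2t(x)}{1-r^2}\Big),\qquad F_k(x)=\lambda(x)\,\omega(x)\,\big(1,p(x)\big).$$
Then $\omega(x_k)\ge\frac12e^{mr}$. On $t\ge r^2$, $\omega$ is bounded by one and is $Cm^2$-Lipschitz in $t$. On $t\le r^2$, $\ln\omega$ is $Cm^2$-Lipschitz in $t$. These bounds use $|T_m'|\le m^2$ on $[-1,1]$ and $T_m'\le m^2T_m$ on $[1,\infty)$.

By Lemma B.2, we may apply Lemma A.1 to the image of $\mu_{a_k}$ under $p\mapsto(p-p(a_k))/2$. This gives an estimate $E_k$ of $\sum_l\pi_lF_k(x_l)$ within $\delta$, at cost $\mathrm{poly}(2^m,K,d,1/\delta)$.

Start from $\hat x_l=a_l$ and $\hat\pi_l=0$. In each round, compute for every $k$
$$(u,U)=E_k-\sum_{l\ne k}\hat\pi_lF_k(\hat x_l).$$
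Let the new $\hat x_k$ be the rounding of $U/u$, and let the new $\hat\pi_k$ be $u/(\lambda(\hat x_k)\omega(\hat x_k))$.

Write $\epsilon=\max_l\big(d_{\rm cov}(\hat x_l,x_l)+|\hat\pi_l-\pi_l|\big)$. Suppose that $\epsilon\le2$ and that all $d_{\rm cov}(\hat x_l,x_l)\le\delta_0$, as holds initially. By (11), $(u,U)$ is within $\delta+CKm^2\epsilon$ of $\pi_kF_k(x_k)$. The first coordinate of the latter is at least $we^{mr}/4$. By (11), (12) and the bound on $\ln\omega$, the new error is at most
$$CKm^4w^{-1}e^{-mr}(\delta+\epsilon)\le\frac{\delta_0}4(\delta+\epsilon).$$
So the assumptions persist, and $\epsilon\le\delta$ after $O(\ln(1/\delta))$ rounds. ∎

## Appendix C: Proofs of Section III

**Lemma C.1.** *Inequality (13) holds.*

*Proof.* This is the usual moment comparison [15]. Condition on $\alpha$, and put $t=|\alpha|R/(\sigma\sqrt m)$. For $t>1$ the bound is trivial, so let $t\le1$. Let $q,q'$ be the two conditional densities, $\varphi$ the noise density, and $M_j,M_j'$ the moment tensors. Since $\int\varphi(y-s)\varphi(y-s')/\varphi(y)\,dy=e^{\langle s,s'\rangle/\sigma^2}$,
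$$(2\,\mathrm{TV})^2\le\int\frac{(q-q')^2}{\varphi}=\sum_j\frac{\alpha^{2j}\|M_j-M_j'\|_F^2}{j!\,\sigma^{2j}}\le e^m(\zeta^2+4t^{4m}).$$
Take square roots and average over $\alpha$. ∎

**Lemma C.2.** *Let $\gamma\le1/8$, $w\le\gamma^5$ and $m=\lfloor L/(3\gamma)\rfloor$. There are two finitely supported probability measures on $[-1,1]$, with all weights at least $w$, whose moments agree up to order $2m$. The first has an atom at $0$, and the second has none in $(-\gamma,\gamma)$.*

*Proof.* Let $t_0,\dots,t_m$ be the Chebyshev extreme points of $[\gamma^2,1]$. Lagrange interpolation gives $f(0)=\sum_j\ell_jf(t_j)$ whenever $\deg f\le m$. The $\ell_j$ alternate in sign, so
$$\Lambda:=\sum_j|\ell_j|=T_m\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)\le e^{3\gamma m}\le1/w .$$
By the barycentric formula, $|\ell_j|$ is proportional to $1/t_j$, with a factor $1/2$ at the two endpoints. Thus $|\ell_j|\ge\Lambda\gamma^2/(2m+2)$.

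The measures $\delta_0+\sum_{\ell_j<0}|\ell_j|\delta_{t_j}$ and $\sum_{\ell_j>0}\ell_j\delta_{t_j}$ have equal moments up to order $m$. Their common mass is $(1+\Lambda)/2\le\Lambda$. Normalize them, and split each atom $t_j$ equally between $\pm\sqrt{t_j}$. The weight at $0$ is at least $w$. Every other weight is at least $\gamma^2/(4m+4)\ge\gamma^3/(2L)\ge w$. ∎

**Lemma C.3.** *Let $\gamma\le1/20$ and $K\ge K_0(\gamma)$. Put $n=\lceil\ln(2K)/\ln(1/\gamma)\rceil$ and $m=\lfloor n/(100\gamma)\rfloor$. Some $\gamma$-separated subset of the unit ball of $\mathbb R^n$ has two different $K$-element subsets on which the averages of all monomials of degree at most $2m$ agree within $e^{-2^n}$.*

*Proof.* We use the pigeonhole argument of [5]. By volume, the ball contains at least $\gamma^{-n}\ge2K$ points that are $\gamma$-separated. They have at least $2^K$ subsets of size $K$. The number of monomials is
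$$Q=\binom{n+2m}n\le\big(e(1+2m/n)\big)^n\le(4\gamma)^{-n},$$
so $K/Q\ge\gamma4^n/2$. Divide the range $[-1,1]$ of each average into $\lfloor2^{(K-1)/Q}\rfloor$ equal intervals. There are fewer than $2^K$ cells, so two subsets share a cell. For large $K$, the intervals are shorter than $e^{-2^n}$. ∎
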